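# THE EFFICIENCY BOUND FOR THE HETEROSCEDASTIC PARTLY LINEAR REGRESSION MODEL UNDER NEGATIVELY ASSOCIATED SAMPLES

Claude

*Autonomous unpublished manuscript*

We determine how accurately the slope can be estimated in the model $y_i=x_i\beta+g(t_i)+\sigma_ie_i$, $\sigma_i^2=f(u_i)$, when the errors are identically distributed and negatively associated, with an otherwise arbitrary joint law. The functions $g,f$ and the error density are unknown. We assume a bounded, nondegenerate, equidistributed design, Lipschitz $g$ and $f>0$, and a positive density with finite fourth moment and finite Fisher information for location and scale. We find the exact local asymptotic minimax risk for every even convex loss, and construct an estimator that attains it. The $L^2$ norm of the score in the classical bound is replaced by the larger of the norms of its projections on the increasing and the decreasing functions. The lower bound holds for general regular one-parameter families of marginal densities. It rests on a characterization of the Gaussian limits of cell counts of negatively associated samples.

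**Key words:** Partial Linear Model, Negatively Associated Sample, Semiparametric Efficiency, Local Asymptotic Minimax Risk.

**AMS subject classifications:** 62G05, 62G20, 60E15.

## 1. Introduction

Suppose that the responses $y_i$ follow the model
$$y_i=x_i\beta+g(t_i)+\sigma_ie_i,\qquad \sigma_i^2=f(u_i),\qquad 1\le i\le n. \tag{1.1}$$
The design points $z_i=(x_i,t_i,u_i)$ are nonrandom, and the errors have a common density $p$ with mean 0 and variance 1. The slope $\beta$ is to be estimated, and $g,f,p$ are unknown.

For independent errors the theory is well developed. Gao, Chen and Zhao [6] and Chen, Ren and Hu [2] proved asymptotic normality and strong consistency of the least squares and weighted least squares estimators. Efficient estimators for versions of the model were found by Cuzick [3] and by Ma, Chiou and Wang [12].

Liang and Jing [11] showed that strong consistency survives when the errors are merely negatively associated (NA), without stationarity or decay of covariances. Further limit theorems for particular estimators are in Baek and Liang [1] and Hu et al. [8]. Minimax estimation under other kinds of unknown dependence has been studied within restricted classes of estimators, for instance by Portnoy [14] and Wiens [17]. These works do not say how much information about $\beta$ is lost when independence is weakened to negative association, or which estimator is then best.

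We answer both questions, under conditions (A1)–(A3) below. The loss is always positive, and the fraction of information that remains can be arbitrarily small. The main difficulty is the lower bound. It needs error laws that are exactly NA, have prescribed marginals, and have prescribed empirical fluctuations. We show that for Gaussian fluctuations of cell counts, the obvious covariance inequality is the only obstruction.

Section 2 defines the estimator and lists the conditions. Section 3 states the results, and Section 4 proves them.

## 2. A Corrected Least Squares Estimator

Let $z_i\in\mathcal Z=[-x_0,x_0]\times[0,1]^2$ and $m=\lceil n^{1/3}\rceil$. For vectors in $\mathbb R^n$ put $\langle a,b\rangle_n=n^{-1}\sum a_ib_i$, with norm $\|\cdot\|_n$. Products of vectors are coordinatewise, a function of $z$ is identified with its vector of values, and $a^\pm=\max(\pm a,0)$.

Let $P_t$ be the projection that averages over indices whose $t_i$ lie in the same one of $m$ equal subintervals of $[0,1]$. Let $Q_t$ be the corresponding projection for $m^2$ subintervals, and define $P_u,Q_u$ likewise. The preliminary estimators are
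$$\tilde x=x-Q_tx,\quad \hat\beta=\frac{\langle\tilde x,y\rangle_n}{\|\tilde x\|_n^2},\quad \hat g=P_t(y-x\hat\beta),\quad \hat\varepsilon=y-x\hat\beta-\hat g.$$
Let $\hat f$ be $P_u\hat\varepsilon^2$ clipped to $[1/\log n,\log n]$, and put $\hat e=\hat\varepsilon/\hat f^{1/2}$.

Fix a smooth $\vartheta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For integers $L,J\ge1$, let $\chi_1,\dots,\chi_R$ be the functions $v\mapsto\int_0^v\vartheta(Js-j)\,ds$ with $|j|\le LJ$, and put $\chi_0(v)=v-\sum_{r\ge1}\chi_r(v)$. All $\chi_r$ are nondecreasing.

A *candidate* consists of $L,J$, a rational $\lambda$, and polynomials $\alpha_1,\dots,\alpha_R$ on $\mathcal Z$ with rational coefficients. Enumerate the candidates. At stage $n$, use those among the first $\log n$ for which $R+|\lambda|+\max_r\sup|\alpha_r|\le\log n$. For each of them put
$$a_{0i}=\lambda,\qquad a_{ri}=\lambda+\alpha_r(z_i)-\frac1n\sum_j\alpha_r(z_j)\quad(r\ge1),\qquad \varphi_i=\sum_{r=0}^Ra_{ri}\chi_r.$$
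Then
$$n^{-1}\sum_i\varphi_i(v)=\lambda v. \tag{2.1}$$
With $e$ denoting a generic error, define
$$A_i=\frac{E\varphi_i'(e)}{\sigma_i},\quad B_i=\frac{E\,e\varphi_i'(e)}{2\sigma_i^2},\quad v_\pm^2=\frac1n\sum_i\operatorname{Var}\Big(\sum_ra_{ri}^\pm\chi_r(e)\Big),\quad \mu=1+E\min(e^4,\log n),$$
$$D=\langle A,\tilde x\rangle_n,\qquad V=v_++v_-+2\|\sigma Q_tA\|_n+2\mu^{1/2}\|fQ_uB\|_n+1/\log n.$$
A hat on these quantities means that $f$ is replaced by $\hat f$, and the law of $e$ by the empirical law of the $\hat e_i$. Set
$$\hat T=\frac1n\sum_i\varphi_i(\hat e_i)-\langle Q_t\hat A,\hat\varepsilon\rangle_n-\langle Q_u\hat B,\hat\varepsilon^2-\hat f\rangle_n.$$
Indexing the candidates by $k$, our estimator is
$$\beta_n^*=\hat\beta+\sum_{k:\hat w_k>0}\hat w_k\frac{\hat T_k}{\hat D_k},\qquad \hat w_k\propto\Big(\frac{\hat D_k}{\hat V_k}-\max_j\frac{\hat D_j}{\hat V_j}+\frac1{\log n}\Big)^+,\qquad \sum_k\hat w_k=1. \tag{2.2}$$
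We put $\beta_n^*=0$ if this is undefined.

The conditions are the following.

- **(A1)** There is a random point $z=(x,t,u)$ of $\mathcal Z$, with law $\Pi$ and $E\operatorname{Var}(x\mid t)>0$, such that for every continuous $\alpha$,
$$\sum_\Delta\Big|\frac1n\sum_i\alpha(z_i)I(t_i\in\Delta)-E\,\alpha(z)I(t\in\Delta)\Big|\to0.$$
Here $\Delta$ runs over the $m^2$ subintervals. The same holds with $u$ in place of $t$.
- **(A2)** $g$ and $f$ are Lipschitz on $[0,1]$, and $f>0$.
- **(A3)** $p$ is positive and absolutely continuous, $Ee^4<\infty$, and $\psi=-p'/p$ satisfies $E(1+e^2)\psi^2(e)<\infty$.

**Remark 2.1:** The convergence in (A1) holds for almost every realization of an i.i.d. design. Indeed, the sum then has mean $O(m/\sqrt n)$, and the bounded differences inequality applies. Condition (A1) implies that the empirical law of the design converges weakly to $\Pi$, and that for continuous $\alpha$,
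$$\limsup\|Q_t\alpha\|_n\le\|E(\alpha\mid t)\|_2,\qquad \limsup\|Q_u\alpha\|_n\le\|E(\alpha\mid u)\|_2. \tag{2.3}$$
To see this, let $\bar\alpha(t)$ be the step function of interval averages. By (A1), $\|Q_t\alpha\|_n^2$ equals both $E\bar\alpha\alpha+o(1)$ and $E\bar\alpha^2+o(1)$, and Cauchy–Schwarz gives (2.3). In particular, $\liminf\|\tilde x\|_n>0$.

## 3. Main Results

**Definition** (see [9]): Variables $X_1,\dots,X_n$ are NA if $\operatorname{Cov}(F(X_A),G(X_B))\le0$ for all disjoint $A,B$ and all bounded coordinatewise nondecreasing $F,G$.

Our starting point is the following theorem.

**Theorem 3.1** ([11]): *Let the errors in (1.1) be identically distributed and NA, with $Ee_1^4<\infty$. Under the smoothness, design and weight conditions of [11, Theorem 3.4], the least squares estimator has error $O(n^{-1/4})$ a.s., and the weighted least squares estimator with estimated $f$ is strongly consistent.*

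To describe the optimal accuracy, let $z\sim\Pi$ and $e\sim p$ be independent. Let $\mathcal H$ be the space of square integrable $\varphi(z,e)$ with $E(\varphi\mid z)=0$. Let $\mathcal C$ be the closed convex cone of its elements that are nondecreasing in $e$. Define
$$\|S\|_*=\sup\{|ES\varphi|:\ \varphi\in\mathcal C,\ \|\varphi\|_2\le1\}. \tag{3.1}$$
This is the larger of the $L^2$ norms of the projections of $S$ on $\mathcal C$ and on $-\mathcal C$.

The scores for $\beta$ in model (1.1) are
$$S=\frac{x-h(t)}{\sigma(u)}\psi(e)+k(u)\big(e\psi(e)-1\big)+q(e),\qquad\sigma=\sqrt f, \tag{3.2}$$
where $h,k$ are Lipschitz and $q$ is bounded with $Eq=E\,eq=E\,e^2q=0$. The classical information under independence is $\mathcal I_0=\inf\|S\|_2^2$, the infimum being over (3.2). Put
$$\mathcal I=\inf\|S\|_*^2.$$

Throughout, $\ell\ge0$ is even and convex, $\ell_c=\min(\ell,c)$, and $Z\sim N(0,1)$. The local risk of an estimator $T_n$ at $(\beta,g,f,p)$ is
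$$\mathcal R_n(T_n,c)=\sup E\,\ell_c\big(\sqrt n(T_n-\beta_1)\big).$$
The supremum is over all models (1.1) with parameters $(\beta_1,g_1,f_1,p_1)$ such that
$$|\beta_1-\beta|,\quad\|g_1-g\|_{\rm Lip},\quad\|f_1-f\|_{\rm Lip},\quad\sup|p_1/p-1|\ \le\ c/\sqrt n,$$
and over all NA error vectors with common marginal $p_1$. Here $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant.

**Theorem 3.2:** *Suppose that (A1)–(A3) hold. Then $\mathcal I>0$, and:*

*(i) Every sequence of estimators satisfies $\displaystyle\lim_{c\to\infty}\liminf_n\mathcal R_n(T_n,c)\ge E\ell(Z/\sqrt{\mathcal I})$.*

*(ii) The estimator (2.2) satisfies $\displaystyle\limsup_n\mathcal R_n(\beta_n^*,c)\le E\ell(Z/\sqrt{\mathcal I})$ for every $c$.*

In several cases the information has a closed form. Let
$$\rho^2=\inf_h\max\Big\{E\frac{[(x-h(t))^+]^2}{f(u)},\ E\frac{[(x-h(t))^-]^2}{f(u)}\Big\},\qquad i^*(p)=\sup_{\chi}\frac{(E\chi\psi)^2}{\operatorname{Var}\chi},$$
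where $h$ is Lipschitz and $\chi(e)$ is nondecreasing, nonconstant and square integrable. The quantity $i^*$ is the antitonic information of Feng, Kao, Xu and Samworth [5]. They obtained it, by projecting the location score on monotone functions, as the bound for convex M-estimators with independent errors.

**Corollary 3.1:** *Under (A1)–(A3), $0<\rho^2\le\mathcal I\le i^*(p)\rho^2$ and $\mathcal I<\mathcal I_0$. Moreover, $\mathcal I=i^*(p)\rho^2$ in each of these cases: (a) $p$ is normal, so that $i^*=1$; (b) $u$ is constant; (c) $f$ is constant and $p$ is symmetric.*

Part (i) of Theorem 3.2 is a special case of a general information inequality. In it, $\|\cdot\|_*$ is defined with $e$ replaced by a uniform variable on $(0,1)$.

**Theorem 3.3:** *Let the empirical law of $z_1,\dots,z_n\in\mathcal Z$ converge weakly to $\Pi$. Let $p_\theta(y\mid z)$ be densities on $\mathbb R$, with distribution functions $F_\theta$, such that as $\theta\to0$,*
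$$\sup_z\int\Big(\sqrt{p_\theta}-\sqrt{p_0}-\tfrac\theta2S\big(z,F_0(y\mid z)\big)\sqrt{p_0}\Big)^2dy=o(\theta^2). \tag{3.3}$$
*Assume that $z\mapsto S(z,\cdot)\in L^2(0,1)$ is continuous and $\|S\|_*>0$. Then all estimators $T_n$ satisfy*
$$\lim_{c\to\infty}\liminf_n\ \sup E\,\ell_c\big(\sqrt n(T_n-\theta)\big)\ge E\ell(Z/\|S\|_*),$$
*where the supremum is over $|\theta|\le c/\sqrt n$ and all NA samples with marginals $p_\theta(\cdot\mid z_i)$.*

The least favourable laws come from the construction behind the next theorem. Fix $K\ge2$. Split $\{1,\dots,n\}$ into a fixed number of groups $\mathcal G_\gamma$ of sizes $n_\gamma$, with $n_\gamma/n\to\mu_\gamma>0$. For $X\in\{0,\dots,K-1\}^n$ and $1\le k,l<K$, put $q_k=1-k/K$ and
$$N_{\gamma k}=\frac1{\sqrt n}\sum_{i\in\mathcal G_\gamma}\big(I(X_i\ge k)-q_k\big),\qquad \Omega_{\gamma k,\gamma'l}=I(\gamma=\gamma')\,\mu_\gamma\,(q_{k\vee l}-q_kq_l).$$
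Thus $\Omega$ is the limiting covariance of $N$ for independent uniform $X_i$.

**Theorem 3.4:** *Let $\Sigma$ be positive semidefinite. There exist NA vectors $X^{(n)}$ with uniform marginals such that $N\Rightarrow N(0,\Sigma)$ if and only if $\Sigma\le\Omega$ entrywise.*

For Gaussian arrays, the effect of correlations on such limits was described by Delattre and Roquain [4].

**Remark 3.1:** Suppose that $p$ is normal and that, given $(t,u)$, the law of $x$ is symmetric about a function of $t$. Then $\mathcal I=\mathcal I_0/2$. The loss can be much larger. In case (c), $\mathcal I_0=E\psi^2\cdot E\operatorname{Var}(x\mid t)/f$. For standardized densities proportional to $e^{-v^2/2}(2+\cos jv)$, we have $E\psi^2\to\infty$ as $j\to\infty$, while $i^*$ stays bounded because $E\chi\psi=\int p\,d\chi$. Hence $\mathcal I/\mathcal I_0\to0$.

**Remark 3.2:** Our conditions on the design, on $f$ and on the marginal law are in several respects stronger than those of Theorem 3.1. The dependence assumption is the same. The least favourable laws depend on $n$ and on the design, and asymptotic normality of $\beta_n^*$ is not asserted.

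## 4. Proofs of the Main Results

The letters $c,C$ also denote positive constants independent of $n$, and $n$ is taken large. Notation introduced inside a proof is local to it. Independent unions of NA families are NA, and so are nondecreasing functions of disjoint subfamilies [9]. Hoeffding's inequality is used in its form for sampling without replacement [7].

**Lemma 4.1** (Shao [15]): *If $X_i$ are NA and $X_i^*$ are independent with the same integrable marginals, then $E\phi(\sum X_i)\le E\phi(\sum X_i^*)$ for every convex $\phi$.*

We next interpolate between sampling without replacement and independence. Let $A,B$ be disjoint sets of sizes $a,b$, and take an urn of $M\ge a+b$ balls. Draw independent uniform injections $\omega,\omega'$ of $A,B$ into the urn, and let $\mathcal M=\{(i,j):\omega_i=\omega_j'\}$. Retain each pair of $\mathcal M$ independently with probability $\tau$. Then redraw $(\omega,\omega')$ uniformly among the injections whose coincidences are exactly the retained pairs.

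Call the resulting law $P_\tau$. Then $P_0$ is sampling without replacement on $A\cup B$, the two injections are independent under $P_1$, and $P_\tau\ge\tau^aP_1$.

**Lemma 4.2:** *For $(i,j)\in A\times B$, apply this procedure to $A\setminus i$ and $B\setminus j$. Let $\mathcal M_{ij}$ be the coincidence set before thinning, let $\mathcal F$ be the set of balls unused after redrawing, and put*
$$\Lambda=\frac{M(M-a-b+2+|\mathcal M_{ij}|)}{(M-a+1)(M-b+1)}.$$
*The redrawn injections have the law of the restriction of $P_\tau$, and $E\Lambda=1$. For any functions $\Phi,\Psi$,*
$$\frac d{d\tau}E_\tau\Phi(\omega)\Psi(\omega')=\frac1M\sum_{i,j}E\Big[\Lambda\,\frac{|\mathcal F|}{|\mathcal F|-1}\operatorname{Cov}_{\mathcal F}(\Phi,\Psi)\Big],$$
*where the covariance is taken over a uniform choice of $\omega_i=\omega_j'$ in $\mathcal F$.*

**Proof:** The injections with a given coincidence set form one orbit under permutations of the balls. This gives the claim about restrictions. Counting gives $P((i,j)\in\mathcal M\mid\mathcal M_{ij})=\Lambda/M$, so $E\Lambda=1$.

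Now differentiate in the retention probability of each pair, as in Russo's formula. The pair $(i,j)$ contributes $\Lambda/M$ times the difference between giving $i,j$ the same ball of $\mathcal F$ and giving them distinct balls. That difference is $|\mathcal F|(|\mathcal F|-1)^{-1}\operatorname{Cov}_{\mathcal F}(\Phi,\Psi)$. ∎

**The construction.** Let $\Sigma$ be positive semidefinite with $\Sigma\le\Omega$ entrywise. Fix $0<\eta<1/2$ and $L>1$, and take the following independent objects.

1. For each group, take an urn of $M_\gamma$ balls with $n_\gamma/M_\gamma\to1-\eta$, in which the labels $0,\dots,K-1$ are equally frequent. The indices $i\in\mathcal G_\gamma$ draw labels $\xi_i$ without replacement.
2. Take an urn of $4n$ balls, half marked 0 and half marked 1. All indices draw marks $\kappa_i$ without replacement.
3. Take $Y\sim N(0,(1-\eta)^5\Sigma)$. Obtain $W$ by applying to each coordinate a smooth odd function that is bounded by $L$, has derivative in $[0,1]$, and is the identity on $[1-L,L-1]$.

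Given these, let the $X_i$ be independent with
$$P(X_i\ge k)=\pi_{ik}=(1-\eta)I(\xi_i\ge k)+\eta q_k+\frac\eta K\Big(\kappa_i-\frac12\Big)+\frac{\sqrt n}{n_\gamma}W_{\gamma k},\qquad i\in\mathcal G_\gamma. \tag{4.1}$$
The marginals are uniform, and $X$ is exchangeable within groups. Formula (4.1) also defines $E(\cdot\mid W=w)$ for every $w$ with coordinates in $[-L,L]$.

Each value of $X_i$ has conditional probability at least $\eta/(3K)$. Hence for every $\phi\ge0$,
$$E_{\pi'}\phi(X)\le\exp\Big(C\sum_{i,k}|\pi_{ik}-\pi'_{ik}|\Big)E_\pi\phi(X). \tag{4.2}$$
So changing boundedly many labels or marks, or moving $w$ by $O(n^{-1/2})$, costs a bounded factor. Any change of $w$ costs at most $e^{C\sqrt n}$.

For a nondecreasing indicator $F(X_A)$, put $\bar F=E_\pi F$. This is affine in each $\pi_i$. The derivative $\partial_{ik}\bar F=E_\pi[F|_{X_i=k}-F|_{X_i=k-1}]$ lies in $[0,1]$, does not depend on $\pi_i$, and obeys (4.2). Write
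$$\operatorname{Inf}_iF=E\sum_k\partial_{ik}\bar F,\qquad \operatorname{Inf}F=\sum_i\operatorname{Inf}_iF.$$
The next lemma uses a martingale argument for entropy; compare Lee and Yau [10].

**Lemma 4.3:** *Fix $w$, and let the labels and marks of $A$ be drawn without replacement from any fixed number of independent urns of size $O(n)$. If $P$ is either $EF$ or $1-EF$, then*
$$P\log(1/P)\le C\log n\cdot\operatorname{Inf}F.$$

**Proof:** Extend each sample to a random ordering of its urn. Reveal the balls one at a time, and then the $X_i$. Let $F_\nu$ be the Doob martingale of $F$, or of $1-F$.

Resampling the $\nu$th ball of an urn of size $M$, given the past, amounts to swapping it with a uniform position $\nu'\in\{\nu,\dots,M\}$. By (4.2), $F_\nu\le CF_{\nu-1}$ at such a step. The same holds when an $X_i$ is revealed. Since $s\log s\le C'|s-1|$ on $[0,C]$,
$$P\log(1/P)=\sum_\nu EF_\nu\log(F_\nu/F_{\nu-1})\le C'\sum_\nu E|F_\nu-F_{\nu-1}|.$$
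Revealing $X_i$ contributes at most $\operatorname{Inf}_iF$ to the last sum. Revealing the $\nu$th ball contributes at most $(M-\nu+1)^{-1}\sum_{\nu'>\nu}(\operatorname{Inf}_\nu F+\operatorname{Inf}_{\nu'}F)$, where positions outside $A$ have influence zero. Summing proves the lemma. ∎

**Lemma 4.4:** *For all large $n$, the vector $X$ is NA.*

**Proof:** It suffices to treat nonconstant nondecreasing indicators $F(X_A)$ and $G(X_B)$ with $A,B$ disjoint. All constants below are independent of $A,B,F,G$.

*Step 1: the inequality holds up to an exponentially small error.* Fix the marks. Let $Y'$ be a copy of $Y$, jointly Gaussian with it, with cross-covariance $(1-\tau)(1-\eta)^5\Sigma$. Evaluate $\bar F$ with $Y$ and $\bar G$ with $Y'$, and use $P_\tau$ in every group urn. Let $\Gamma(\tau)=E_\tau\bar F\bar G$, so that $\operatorname{Cov}(F,G\mid\kappa)=\Gamma(0)-\Gamma(1)$. Put
$$\mathcal E_\gamma=\sum_{i\in A\cap\mathcal G_\gamma}\ \sum_{j\in B\cap\mathcal G_\gamma}\ \sum_{k,l}(q_{k\vee l}-q_kq_l)\,E_\tau[\partial_{ik}\bar F\,\partial_{jl}\bar G]\ge0.$$

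By Gaussian interpolation (as in Pitt [13]), the Gaussian contribution to $\Gamma'$ is
$$-(1-\eta)^5\sum_{\alpha,\alpha'}\Sigma_{\alpha\alpha'}E_\tau\Big[\frac{\partial\bar F}{\partial Y_\alpha}\frac{\partial\bar G}{\partial Y'_{\alpha'}}\Big]\ \ge\ -(1-\eta)^5\sum_\gamma\frac{n\mu_\gamma}{n_\gamma^2}\,\mathcal E_\gamma.$$
The inequality uses $\Sigma\le\Omega$, the nonnegativity of the entries of $\Omega$, and $0\le\partial W_\alpha/\partial Y_\alpha\le1$.

For urn $\gamma$, Lemma 4.2 applies with
$$\operatorname{Cov}_{\mathcal F}(\bar F,\bar G)=(1-\eta)^2\sum_{k,l}(\hat q_{k\vee l}-\hat q_k\hat q_l)\,\partial_{ik}\bar F\,\partial_{jl}\bar G\ \ge0, \tag{4.3}$$
where $\hat q_k$ is the proportion of labels $\ge k$ in $\mathcal F$. Given its size, $\mathcal F$ is a uniform subset of at least $cn$ balls. Also, $\Lambda$ has mean one and is an affine function, with slope $O(1/n)$, of a hypergeometric variable. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$,
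$$\Lambda(\hat q_{k\vee l}-\hat q_k\hat q_l)\ge(1-\eta)(q_{k\vee l}-q_kq_l)\quad\text{for all }k,l.$$
So urn $\gamma$ contributes at least $(1-\eta)^3\mathcal E_\gamma/M_\gamma-Cne^{-cn}$. Its coefficient is asymptotic to $(1-\eta)^4/n_\gamma$, while the Gaussian coefficient is asymptotic to $(1-\eta)^5/n_\gamma$. Hence, for some $c_0>0$,
$$\operatorname{Cov}(F,G\mid\kappa)\le e^{-3c_0n}.$$

*Step 2: events that are not exponentially rare.* Apply Lemma 4.2 to the urn of marks, with $\Phi=E(F\mid\kappa)$ and $\Psi=E(G\mid\kappa)$. Here $\Lambda\ge3/4$, and each mark makes up at least a quarter of $\mathcal F$. The derivative is therefore nonnegative. For $\tau\ge1-1/n$ we have $P_\tau\ge P_1/4$, so it is then at least $cn^{-1}\operatorname{Inf}F\operatorname{Inf}G$. Together with Step 1, this gives
$$\operatorname{Cov}(F,G)\le e^{-3c_0n}-cn^{-2}\operatorname{Inf}F\operatorname{Inf}G.$$
Suppose that $E(F\mid W=0)$ and $E(G\mid W=0)$ both lie in $[e^{-c_0n},1-e^{-c_0n}]$. By Lemma 4.3 and (4.2), both influences are at least $e^{-c_0n-C\sqrt n}$. The covariance is then negative.

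*Step 3: rare events.* Here we show that a rare event displaces the marks by more than $W$ can compensate. This step uses only that $W$ is bounded.

The reflection $X_i\mapsto K-1-X_i$ preserves the form (4.1), and turns $1-F,1-G$ into nondecreasing indicators. After reflecting and interchanging $F,G$ if necessary, we may assume that $E(F\mid W=0)<e^{-c_0n}$. This probability is at least $(\eta/3K)^{a}$, where $a=|A|$, so $a\ge cn$.

Fix $w$ and put $J=\sum_{i\in A}\kappa_i$. Let $F_s=E(F\mid J=s,W=w)$. Let $G_s(w)$ be the mean of $G$ when $W=w$ and the marks of $B$ are drawn from $4n-a$ balls, of which $2n-s$ are marked 1. This is defined for $-n\le s\le2n$.

By Lemma 4.2 and (4.3), $\operatorname{Cov}(F,G\mid\kappa,W)\le0$. The marks of $A$ and $B$ are independent given $J$. Thus
$$E(FG\mid W=w)\le E[F_JG_J(w)]. \tag{4.4}$$

We first treat $G$. Passing from $s$ to $s-1$ changes one ball from 0 to 1. Each $j\in B$ draws that ball with probability $1/(4n-a)$, and conditioning on this requires one swap. By (4.2), $G_{s-1}(w)-G_s(w)$ therefore lies between two constant multiples of $n^{-1}\operatorname{Inf}G$, the influence being computed at $(s,w)$. This influence changes by a bounded factor when $s$ changes by one.

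Raising every coordinate of $w$ by $\delta/\sqrt n$, with $\delta\le1$, raises $G_s$ by at most $C\delta n^{-1}\operatorname{Inf}G$. For a small constant $\delta$, this is at most the effect of lowering $s$ by one. Put $H_s=G_s(-L,\dots,-L)$. Iterating, we get an integer $k=O(\sqrt n)$ such that
$$G_s(w)\le H_{s-k}\quad(0\le s\le a),\qquad EH_J\le EG. \tag{4.5}$$
The increments $d_s=H_{s-1}-H_s\ge0$ satisfy $C^{-1}d_s\le d_{s+1}\le Cd_s$. Hence, for $-k\le s\le a+1$,
$$\sum_{|\nu|\le k}d_{s+\nu}\le\Theta d_s,\qquad\Theta=e^{C\sqrt n}. \tag{4.6}$$

We next treat $F$. Put $s_1=\lceil a/2+n^{0.8}\rceil$ and $s_2=\lceil a/2+n^{0.9}\rceil$. Stirling's formula gives $P(J\ge s_2)\ge e^{-Cn^{0.8}}$. Since $F_s$ is nondecreasing,
$$F_{s_2}\le e^{Cn^{0.8}}EF_J\le e^{-c_0n/2}.$$
Passing from $s$ to $s+1$ changes a uniformly chosen zero mark in $A$ to one. Conditioning on $\kappa_i=0$ requires at most one swap. So (4.2) and Lemma 4.3, applied given $J=s$, yield for $s<s_2$
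$$F_{s+1}-F_s\ge cn^{-1}\operatorname{Inf}F\ge cF_s/\log n.$$
Consequently $\phi_s=F_s/EF_J$ satisfies $\phi_s\le\epsilon:=e^{-n^{0.8}}$ for $s\le s_1$.

By (4.4) and (4.5), it remains to prove $E\phi_JH_{J-k}\le EH_J$. Put $s_0=s_1-k$, so that $P(J\ge s_0)\le e^{-cn^{0.6}}$, and let
$$D_\pm=E(H_J-H_{s_0})^\pm,\qquad D_0=E(H_{s_0}-H_{J-k}\mid J>s_1).$$
Note that $D_+\ge d_{s_0}/2$ and $D_0\ge d_{s_0+1}$. From (4.6) we obtain
$$H_{s-k}-H_{s_0}\le\begin{cases}(1+\Theta)(H_s-H_{s_0}),&s<s_0,\\ \Theta d_{s_0},&s_0\le s\le s_1,\end{cases}$$
$$H_{s_0}-H_s\le\begin{cases}\Theta d_{s_0+1},&s_0<s\le s_1,\\(1+\Theta)(H_{s_0}-H_{s-k}),&s>s_1.\end{cases}$$
Therefore $E(H_{J-k}-H_{s_0})^+\le4\Theta D_+$ and $D_-\le2\Theta P(J>s_0)D_0$.

On $\{J>s_1\}$, both $\phi_J$ and $H_{s_0}-H_{J-k}$ are nondecreasing in $J$, and $E\phi_JI(J>s_1)\ge1-\epsilon$. Chebyshev's association inequality now gives
$$E\phi_J(H_{J-k}-H_{s_0})\le4\epsilon\Theta D_+-(1-\epsilon)D_0\le D_+-D_-=EH_J-H_{s_0},$$
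because $\epsilon\Theta\to0$ and $\Theta P(J>s_0)\to0$. Thus $E(FG\mid W=w)\le E(F\mid W=w)\,EG$. Integrating over $w$ finishes the proof. ∎

**Lemma 4.5:** *We have $N\Rightarrow W+W_0$, where $W_0$ is centered Gaussian, independent of $W$, with covariance $O(\eta)$. The law of $X$ has a density $r_n(N)$ with respect to the uniform law. Under the uniform law, $r_n(N)-r(N)\to0$ in probability, where $r$ is the continuous positive density of $W+W_0$ with respect to $N(0,\Omega)$.*

**Proof:** By (4.1), $N_{\gamma k}-W_{\gamma k}$ is $n^{-1/2}$ times the sum over $\mathcal G_\gamma$ of
$$\big(I(X_i\ge k)-\pi_{ik}\big)+(1-\eta)\big(I(\xi_i\ge k)-q_k\big)+\tfrac\eta K\big(\kappa_i-\tfrac12\big).$$
Apply the conditional central limit theorem to the first sum, whose conditional covariance converges in probability to a constant. Apply the hypergeometric central limit theorem to the other two. Each limiting covariance is $O(\eta)$. This proves the first claim.

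Exchangeability within groups makes the density a function of $N$. Each $X_i$ can be generated by declaring it, independently with probability $\eta/3$, to be a fresh uniform variable. Add to $N$ an independent uniform point of a cube of side $n^{-1/2}$. By the multinomial local limit theorem, the result is within $o(1)$ in total variation of $N'+N''$, where $N''\sim N(0,\eta\Omega/3)$ is independent of $N'$.

Characteristic functions show that $N'$ converges weakly. Hence the density of the smoothed $N$ converges in $L^1$ to that of $W+W_0$, which is continuous and positive. Under the uniform law, it converges in $L^1$ to the $N(0,\Omega)$ density. Taking ratios proves the last claim. ∎

**Proof of Theorem 3.4:** If $X$ is NA, then $\operatorname{Cov}(N)\le\Omega+o(1)$ entrywise. The fourth moments of $N$ are bounded by Lemma 4.1, so $\Sigma\le\Omega$. The converse follows from Lemmas 4.4 and 4.5, letting $\eta\to0$ and $L\to\infty$ slowly with $n$. ∎

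**Proof of Theorem 3.3:** Write $\iota=\|S\|_*^2$. Partition $\mathcal Z$ into finitely many $\Pi$-continuity sets $\mathcal Z_\gamma$ of positive mass, and group the indices accordingly. The functions
$$\phi_{\gamma k}(z,v)=I(z\in\mathcal Z_\gamma)\big(I(v\ge k/K)-q_k\big)$$
belong to $\mathcal C$ and have Gram matrix $\Omega$. Put $b_\alpha=ES\phi_\alpha$. The number $\iota'=\|S\|_2^2-b^{\mathsf T}\Omega^{-1}b$ is the squared distance from $S$ to their span. It can be made arbitrarily small by the choice of $K$ and the partition.

*The least favourable covariance.* Let $S_1,S_2$ be the projections of $S,-S$ on $\mathcal C$, and put $b^{(j)}_\alpha=ES_j\phi_\alpha$. Then $b\le b^{(1)}$ and $-b\le b^{(2)}$ coordinatewise. Since $\|S_j\|_2^2\le\iota$, the matrices $\Omega_j=\Omega-b^{(j)}b^{(j)\mathsf T}/\iota$ are positive semidefinite.

Let $\Sigma_0$ be block diagonal, equal to $\Omega_1$ on the indices with $b_\alpha>0$ and to $\Omega_2$ on the others. Put
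$$\Sigma=\Sigma_0+bb^{\mathsf T}/\iota.$$
Within the $j$th block, $b_\alpha b_{\alpha'}\le b^{(j)}_\alpha b^{(j)}_{\alpha'}$. Between the blocks, $\Sigma_{\alpha\alpha'}\le0$. So $\Sigma\le\Omega$ entrywise.

Take $X$ from the construction, and put $U_i=(X_i+U_i')/K$ with independent $U_i'$ uniform on $(0,1)$. The sample $y_i=F_{\delta/\sqrt n}^{-1}(U_i\mid z_i)$ is NA and has the required marginals. Denote its law by $P^*_\delta$, and the product law with the same marginals by $P_\delta$.

*The limit experiment.* Let $N^\delta$ be the count vector formed from the variables $\lfloor KF_{\delta/\sqrt n}(y_i\mid z_i)\rfloor$. Then $dP_\delta^*/dP_\delta=r_n(N^\delta)$. Condition (3.3) gives local asymptotic normality in the usual way [16, Chapter 7]:
$$\log\frac{dP_\delta}{dP_0}=\delta\Delta_n-\tfrac12\delta^2\|S\|_2^2+o_{P_0}(1),\qquad \Delta_n=n^{-1/2}\sum_iS\big(z_i,F_0(y_i\mid z_i)\big).$$
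In particular, $P_\delta$ and $P_0$ are mutually contiguous.

The half-line $\{F_{\delta/\sqrt n}(y_i\mid z_i)\ge k/K\}$ has $P_\delta$-probability $q_k$. By (3.3), it differs from the corresponding half-line for $\delta=0$ by a set of $P_0$-probability $O(n^{-1/2})$. Again by (3.3), its $P_0$-probability is, uniformly in $i$,
$$q_k-\frac\delta{\sqrt n}\int_{k/K}^1S(z_i,v)\,dv+o(n^{-1/2}).$$
Hence $N^\delta=N^0-\delta b+o_{P_0}(1)$.

Under $P_0$ we have $(N^0,\Delta_n)\Rightarrow(N,\ b^{\mathsf T}\Omega^{-1}N+\Delta')$, with independent $N\sim N(0,\Omega)$ and $\Delta'\sim N(0,\iota')$. By Lemma 4.5 and contiguity, jointly for finitely many $\delta$,
$$\frac{dP^*_\delta}{dP_0}\Rightarrow r(N-\delta b)\exp\big(\delta b^{\mathsf T}\Omega^{-1}N+\delta\Delta'-\tfrac12\delta^2\|S\|_2^2\big).$$
These are the densities of the experiment that observes $\delta b+W+W_0$ and an independent $N(\delta\iota',\iota')$ variable.

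Fix a truncation level $c_1$ and a finitely supported prior $\nu$. The Bayes risk at stage $n$ is at least
$$E_{P_0}\inf_d\sum_\delta\nu(\delta)\,\ell_{c_1}(d-\delta)\,\frac{dP_\delta^*}{dP_0}.$$
The integrand is a continuous nonnegative function of the likelihood ratios. So the lower limit of this risk is at least the Bayes risk in the limit experiment.

In that experiment, deleting $W_0$ cannot increase the Bayes risk. Replacing $W$ by $Y$ changes it by at most $c_1P(W\ne Y)$. By the form of $\Sigma$, we may write $Y=\zeta b+Y_0$, where $\zeta\sim N(0,(1-\eta)^5/\iota)$ is independent of $Y_0$. Deleting $Y_0$ leaves a Gaussian shift experiment with information $(1-\eta)^{-5}\iota+\iota'$.

Let $L\to\infty$, then $\eta\to0$, then $\iota'\to0$. The left side in the theorem is thus at least every such Bayes risk for one observation from $N(\delta,1/\iota)$. The supremum of these risks over $\nu$ and $c_1$ is the Gaussian minimax risk $E\ell(Z/\sqrt\iota)$. ∎

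For the remaining proofs we need the dual form of $\mathcal I$. The set
$$\mathcal K=\{\varphi^{(1)}-\varphi^{(2)}:\ \varphi^{(j)}\in\mathcal C,\ \|\varphi^{(1)}\|_2+\|\varphi^{(2)}\|_2\le1\}$$
is convex and weakly compact, and $\|S\|_*=\max_{\mathcal K}ES\varphi$. The minimax theorem gives
$$\sqrt{\mathcal I}=\max E(\varphi\,x\psi/\sigma), \tag{4.7}$$
the maximum being over those $\varphi\in\mathcal K$ for which
$$E(\varphi\psi/\sigma\mid t)=0,\qquad E\big(\varphi\cdot(e\psi-1)\mid u\big)=0,\qquad E(\varphi\mid e)=\lambda e\ \text{ for some }\lambda. \tag{4.8}$$
For the last condition, orthogonality to all $q$ gives $E(\varphi\mid e)=\lambda e+\lambda'(e^2-1)$. Integration by parts gives $E\,e(e\psi-1)=0$ and $E(e^2-1)(e\psi-1)=2$. So the second condition forces $\lambda'=0$.

**Proof of Corollary 3.1:** Write $r=(x-h)/\sigma$. Testing (3.2) against $r^\pm e$ gives $\|S\|_*\ge\max_\pm\|r^\pm\|_2$. Hence $\mathcal I\ge\rho^2$, and $\rho^2\ge E\operatorname{Var}(x\mid t)/(2\max f)>0$.

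For $\varphi\in\mathcal C$,
$$0\le\int p\,d\varphi(z,\cdot)=E(\varphi\psi\mid z)\le\big(i^*E(\varphi^2\mid z)\big)^{1/2}.$$
Taking $k=q=0$ therefore gives $\mathcal I\le i^*\rho^2$. This settles case (a).

In cases (b) and (c), $\sigma$ is constant. The minimax theorem provides $b(z)$ with $E(b\mid t)=0$, $\|b^+\|_2+\|b^-\|_2\le1$ and $Ebx/\sigma=\rho$. Let $\chi$ be nondecreasing with mean 0 and variance 1. In case (c) take $\chi$ odd, which does not change the supremum defining $i^*$. Then $b\chi\in\mathcal K$ satisfies (4.8), so $\mathcal I\ge i^*\rho^2$.

Finally, let $S_0\ne0$ have least $L^2$ norm in the closure of the scores. It is orthogonal to $\psi/\sigma$. Since $p>0$, no nonzero element of $\pm\mathcal C$ has this property. Hence $\mathcal I\le\|S_0\|_*^2<\|S_0\|_2^2=\mathcal I_0$. ∎

**Proof of Theorem 3.2:** Positivity of $\mathcal I$ is part of Corollary 3.1.

(i) Consider the path $\big(\beta+\theta,\ g-\theta h,\ f(1+\theta k)^2,\ p(1+\theta q)\big)$. By (A3), it satisfies (3.3) with the score (3.2), once $e$ is written as an increasing function of a uniform variable. For $|\theta|\le c/\sqrt n$, the path lies in the neighbourhood defining $\mathcal R_n(\cdot,Cc)$. Apply Theorem 3.3 and let $\|S\|_*^2$ decrease to $\mathcal I$.

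(ii) All estimates below are uniform over the models in the supremum defining $\mathcal R_n(\cdot,c)$, and we drop the subscript 1. Write $X\prec r_n$ if the maximum of $|X|$ over the candidates in use is $O_P(r_n\log^Cn)$. There are at most $\log n$ candidates, so moment bounds for each one suffice. Put $\varepsilon=\sigma e$.

*Step 1: preliminary bounds.* Suppose $|\omega'(v)|\le M(1+|v|)$. Split $\omega$ into monotone parts and the coefficients by sign. Lemma 4.1 then gives
$$\operatorname{Var}\sum b_i\omega(e_i)\le CM^2\sum b_i^2,\qquad E\Big(\sum b_i\varepsilon_i\Big)^4\le C\Big(\sum b_i^2\Big)^2. \tag{4.9}$$
Since $\|g-Q_tg\|_n=O(n^{-2/3})$, it follows that $E(\hat\beta-\beta)^4=O(n^{-2})$. Put $d'=\hat f-f$ and
$$d=\varepsilon-\hat\varepsilon=(\hat\beta-\beta)x+\hat g-g=(\hat\beta-\beta)(x-P_tx)+(P_tg-g)+P_t\varepsilon.$$
If the coarse interval containing $t_i$ holds $\nu_i$ points, then $(Ed_i^4)^{1/2}\le C(n^{-2/3}+1/\nu_i)$, and $\sum1/\nu_i\le m$. Also,
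$$\|d'\|_n\le\|P_u(\varepsilon^2-f)\|_n+\|P_uf-f\|_n+2\|\varepsilon d\|_n+\|d^2\|_n.$$
With (4.9), these facts give
$$\|d\|_n,\ \|\varepsilon d\|_n,\ \|d^2\|_n,\ \|d'\|_n\prec n^{-1/3}. \tag{4.10}$$

Call a centered random vector $\xi$ a *noise* if its covariance matrix has operator norm $O(\log^Cn)$. By (4.9), the centered vectors $\omega(e_i)$ used below are noises. This property is preserved by deterministic projections and by deterministic multipliers of polylogarithmic size. For a noise $\xi$,
$$\langle\xi,d\rangle_n\prec n^{-2/3},\qquad\langle\xi,\hat f^s-f^s\rangle_n\prec n^{-2/3}\quad(s=1,-\tfrac12,-1). \tag{4.11}$$
Indeed, the second quantity equals
$$\langle P_u\xi,\hat f^s-P_uf^s\rangle_n+\langle\xi,P_uf^s-f^s\rangle_n.$$
Here $\|P_u\xi\|_n\prec n^{-1/3}$ because $P_u$ has rank at most $m$, and the last term is $\prec n^{-5/6}$. The first bound follows in the same way using $P_t$.

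Cauchy–Schwarz gives $n^{-1}\sum|\hat e_i-e_i|\prec n^{-1/3}$. Splitting according to $|e_i|\le n^{1/6}$ gives $\|\hat e-e\|_n\prec n^{-1/6}$. By (4.9), the empirical means of $\chi_r'(\hat e)$ and $\hat e\chi_r'(\hat e)$ therefore have errors $\prec n^{-1/3}$, and
$$\|\hat A-A\|_n,\ \|\hat B-B\|_n,\ \hat D-D\prec n^{-1/3},\qquad\hat V-V\prec n^{-1/6}. \tag{4.12}$$

*Step 2: linearization.* For $r\ge1$, the map $(\varepsilon,f)\mapsto\chi_r(\varepsilon/\sqrt f)$ has polylogarithmically bounded second derivatives on $f\ge1/\log n$. Use Taylor's formula for these terms. For the term $\lambda v$ of $\varphi_i$, use $\hat e=e+\varepsilon(\hat f^{-1/2}-f^{-1/2})-d\hat f^{-1/2}$. By (4.10) and (4.11), up to an error $\prec n^{-2/3}$,
$$\frac1n\sum\varphi_i(\hat e_i)=\frac1n\sum\varphi_i(e_i)-\langle A,d\rangle_n-\langle B,d'\rangle_n.$$

Each of $\hat A,\hat B$ is a sum over $r$ of terms $a_r\hat f^s$, multiplied by scalars with errors $\prec n^{-1/3}$. So (4.11) gives $\langle\xi,\hat A-A\rangle_n\prec n^{-2/3}$ and $\langle\xi,\hat B-B\rangle_n\prec n^{-2/3}$ for every noise $\xi$. Apply this to $Q_t\varepsilon$ and $Q_u(\varepsilon^2-f)$, and apply (4.11) to $\varepsilon Q_uB$. Since
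$$\hat\varepsilon^2-\hat f=(\varepsilon^2-f)-d'-2\varepsilon d+d^2,$$
we obtain, again up to errors $\prec n^{-2/3}$,
$$\langle Q_t\hat A,\hat\varepsilon\rangle_n=\langle Q_tA,\varepsilon-d\rangle_n,\qquad\langle Q_u\hat B,\hat\varepsilon^2-\hat f\rangle_n=\langle Q_uB,\varepsilon^2-f-d'\rangle_n.$$
Finally, $Q_t\hat g=\hat g$ and $Q_u\hat f=\hat f$, while $g-Q_tg$ and $f-Q_uf$ are $O(n^{-2/3})$. Therefore
$$\hat T-T+(\hat\beta-\beta)D\prec n^{-2/3}, \tag{4.13}$$
where
$$T=\frac1n\sum\varphi_i(e_i)-\langle Q_tA,\varepsilon\rangle_n-\langle Q_uB,\varepsilon^2-f\rangle_n.$$
By (2.1), $ET=0$. By (4.9), $T\prec n^{-1/2}$.

*Step 3: nearly optimal candidates exist.* We claim that
$$\liminf_n\max_kD_k/V_k\ge\sqrt{\mathcal I}. \tag{4.14}$$
Let $\varphi=\varphi^{(1)}-\varphi^{(2)}$ attain (4.7), with $\lambda$ as in (4.8). For given $L,J$ and $r\ge1$, put
$$c_r^{(j)}(z)=J\int\chi_r'\,d\varphi^{(j)}(z,\cdot)\ge0,\qquad c_r=c_r^{(1)}-c_r^{(2)}.$$
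These functions are in $L^2(\Pi)$, because $p>0$ and $\varphi^{(j)}$ is monotone. By (4.8), $Ec_r=\lambda$.

The measure $d\sum_rc_r^{(j)}\chi_r$ arises from $d\varphi^{(j)}$ in two operations. One discards mass, keeping all of it in $[-L,L]$ and none outside $[-L-1,L+1]$. The other moves the remaining mass by at most $2/J$. So by dominated convergence, $\sum_rc_r^{(j)}\chi_r$, centered in $e$, tends to $\varphi^{(j)}$ in $\mathcal H$ as $J\to\infty$ and then $L\to\infty$. Also, $\chi_0\to0$ in $L^2(p)$.

We have $c_r^+\le c_r^{(1)}$ and $c_r^-\le c_r^{(2)}$, and the $\chi_r(e)$ are nonnegatively correlated. Approximate $c_r$ in $L^2(\Pi)$ by polynomials $\alpha_r$, and $\lambda$ by a rational number. For any $\epsilon>0$ this produces a fixed candidate with $\limsup_n(v_++v_-)\le1+\epsilon$. Its limiting centered function $\varphi^\epsilon$ is within $\epsilon$ of $\varphi$ in $\mathcal H$.

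For this candidate, integration by parts shows that $A$ and $B$ converge uniformly to the continuous functions
$$E(\varphi^\epsilon\psi\mid z)/\sigma\qquad\text{and}\qquad E\big(\varphi^\epsilon\cdot(e\psi-1)\mid z\big)/(2f).$$
By (4.8) and (2.3), $\|Q_tA\|_n+\|Q_uB\|_n\le C\epsilon+o(1)$. Hence $D\ge\sqrt{\mathcal I}-C\epsilon-o(1)$ and $V\le1+C\epsilon+o(1)$. This proves (4.14).

*Step 4: the risk.* Let $w_k$ be the nonrandom weights obtained by removing the hats in (2.2). By (4.12), $\hat w_k-w_k\prec n^{-1/6}$. By (4.14), with probability tending to one, every $k$ with $w_k+\hat w_k>0$ has $D_k\ge\sqrt{\mathcal I}/(2\log n)$. So (4.13) gives
$$\sqrt n(\beta_n^*-\beta)=\sqrt n\sum_kw_kT_k/D_k+o_P(1).$$

In each $T_k$, split all coefficients by sign, and write $e^2$ as the difference of the nondecreasing functions $(e^+)^2$ and $-(e^-)^2$. The leading term becomes $U_1-U_2$, where each $U_j$ is a sum over $i$ of centered nondecreasing functions of $e_i$.

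Let $U_j^*$ be the same sum with independent errors, and let $s_j$ be its standard deviation. Since $\mu\ge Ee^4$ for large $n$, the definition of $V$ and (4.14) give
$$s_1+s_2\le\sum_kw_kV_k/D_k\le\mathcal I^{-1/2}+o(1).$$
The summands of $U_j^*$ satisfy Lindeberg's condition. For their Lipschitz parts, this follows from the fourth moments. Their quadratic parts have coefficients of size $O(n^{-1/2}\log^Cn)$ with bounded sum of squares, and $e^4$ is uniformly integrable.

Choose an even convex Lipschitz $\tilde\ell$ with $\ell_c\le\tilde\ell\le\ell$. Put $\lambda_j=(s_j+\epsilon)/(s_1+s_2+2\epsilon)$. Convexity, Lemma 4.1 and the central limit theorem give
$$E\tilde\ell(U_1-U_2)\le\sum_j\lambda_jE\tilde\ell(U_j^*/\lambda_j)\le E\tilde\ell\big((\mathcal I^{-1/2}+2\epsilon)Z\big)+o(1).$$
The $o_P(1)$ term does not affect the risk, because $\ell_c$ is bounded and uniformly continuous. Letting $\epsilon\to0$ completes the proof. ∎
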